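# Six Samples per Agent Are Necessary and Sufficient for Order-Optimal Fusion of Heterogeneous Rewards with Regular Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers multi-agent bandits in which the agents share each arm's mean but have their own unknown reward distributions. It asks how many samples per agent are needed to estimate an arm's mean as accurately as if all variances were known. Suppose that each reward density is at most a constant divided by its standard deviation; no symmetry is assumed. Then six samples per agent suffice up to a constant factor, for any number $N$ of agents and any variances. With five samples, the optimal worst-case loss factor in squared error is $\Theta(\log N)$. With four or fewer, it is at least a power of $N$.

As $N\to\infty$ with standard deviations within a ratio $\kappa$, the optimal factor for $n\le4$ samples is $\Theta(\kappa^{(5-n)/2})$. For $n\ge6$ and vanishing neighborhoods of the Gaussian shape, its supremum over $\kappa$ is exactly $(n-3)/(n-5)$. The six-sample rule yields a bandit algorithm for strongly connected graphs whose finite-time regret is governed by the sum of the agents' inverse variances. That algorithm uses unrestricted messages and knows the horizon, the density constant and a bound on the diameter.

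## 1 Introduction

In a multi-armed bandit, a decision maker repeatedly chooses among arms with unknown mean rewards and tries to keep its regret small [2, 3]. When $N$ communicating agents face the same reward distributions, they can share the exploration, and the leading term of the regret per agent falls by a factor of $N$ [4, 5].

Zhu, Mulle, Smith and Liu [1] allow a *heterogeneous* setting, in which the agents agree on the mean of each arm but otherwise have arbitrary distributions on $[0,1]$. Their algorithm `Dec_UCB` fuses local sample means with weights determined by the graph, and its analysis gives every reward the worst-case variance proxy. They compare the homogeneous and heterogeneous settings by simulation and leave the theoretical comparison open.

Heterogeneity can be worth a great deal. If agent $j$ has $n$ samples of known variance $\sigma_j^2$, inverse-variance weighting has squared error $1/(n\sum_j\sigma_j^{-2})$, which can be arbitrarily smaller than that of plain averaging. In a large network, however, each agent should pull a bad arm only a few times, which is too few to learn its own variance. This raises the following question.

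*How many samples does each agent need before the network can fuse them as well as if it knew every agent's variance?*

For rewards with regular densities, the answer is six. The optimal factor lost in squared error is as follows.

| Samples per agent | $N$ agents, arbitrary variances | $N\to\infty$, $\sigma_{\max}/\sigma_{\min}\le\kappa$ |
|---|---|---|
| $n\le4$ | at least $N^{\Omega(1)}$ | $\Theta(\kappa^{(5-n)/2})$ |
| $n=5$ | $\Theta(\log N)$ | $\Theta(\log\kappa)$ |
| $n\ge6$ | $O(1)$ | $\Theta(1)$ |

**Technical Challenges:** If a weight is computed from the samples it multiplies, skewness produces a bias that does not shrink with $N$. Computing the weight from $\nu$ other samples removes the bias, but a noisy agent will sometimes look precise. Heuristically, an agent that is $h$ times noisier than the precise ones passes for one of them with probability $h^{-\nu}$, and then contributes variance $h^2$. With ideal weights it would contribute $h^{-2}$. The two balance at $\nu=4$, that is, at five samples. The main task is to prove that no estimator escapes this calculation.

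**Contributions:**

1. We prove the threshold above. The upper bounds for finite networks use an explicit, unbiased rule with no tuning parameter.
2. We find the exact large-network constants near the Gaussian and uniform shapes. We also show that, without a shape assumption, plain averaging is minimax for every fixed $n$.
3. We prove the underlying information bound: a sample is worth at most the inverse of its predictive variance given the agent's other samples.
4. We derive a finite-time regret bound for every agent.

**Related Work:** The Gaussian version of the question goes back to Cochran [6] and Neyman and Scott [7]. For large $N$, weighting by sample variances loses the factor $(n-3)/(n-5)$, whereas maximum likelihood loses only $n/(n-2)$, so three samples suffice. Carroll and Cline [8] showed that the usual estimated-weight procedures are generally inconsistent under asymmetry, and that sample-variance weights need six replicates even for Gaussian data. Those results concern particular estimators. Ours show that Cochran's constant is optimal among all estimators once arbitrarily small departures from normality are allowed.

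Recent finite-sample work treats one sample per source under Gaussian or symmetric noise [9–12]. Compton and Valiant [11] also nearly match known-variance rates for two-dimensional spherical Gaussians, which covers two Gaussian samples per source. Bandits with sources of unequal noise are studied in [13, 14]. To our knowledge, the optimal cost of unknown variances without symmetry had not been determined.

Our lower bounds use the tangent-space method for semiparametric mixtures [15], and the information bound has the form of Chamberlain's bound for conditional moment restrictions [16]. Sample splitting and median confidence bounds [17] are standard.

## 2 Problem Formulation

There are $N$ agents and $M\ge2$ arms. When agent $j$ pulls arm $k$, it receives an independent real reward from an unknown distribution with mean $\mu_k$ and variance $\sigma_{j,k}^2\in(0,\infty)$. Let $\Delta_k=\max_l\mu_l-\mu_k$. The regret $R_i(T)$ of agent $i$ is the expected sum of the gaps of its first $T$ pulls.

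A distribution with variance $\sigma^2$ is **$K$-regular**, for $K\ge1$, if it has a density bounded by $K/\sigma$. Every log-concave distribution is 1-regular [18]. Examples are the uniform, exponential and truncated normal distributions, and the Beta distributions with both parameters at least 1. The *shape* of a distribution is the law of $(X-\mu)/\sigma$.

For the fusion problem we fix one arm and drop $k$. A *network* is a list of $N$ distributions with a common mean $\mu$. Agent $j$ has samples $X_{j,1},\dots,X_{j,n}$, and an estimator $\hat\mu$ may use all $nN$ samples. Write

$$I=\sum_{j=1}^N\sigma_j^{-2},\qquad \nu=n-1.$$

The known-variance benchmark is $1/(nI)$. We measure the loss relative to it in two ways.

**Finite networks.** Let $\rho_K(n,N)$ be the infimum of all $\rho$ for which some estimator satisfies

$$\mathbf P\big(nI(\hat\mu-\mu)^2\le\rho\big)\ge0.99$$

on every network of $N$ $K$-regular distributions.

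**Large networks.** For a set $\mathcal S$ of shapes and $\kappa>1$, let

$$\rho_n(\mathcal S,\kappa)=\lim_{A\to\infty}\limsup_{N\to\infty}\ \inf_{\hat\mu}\ \sup\ \mathbf E\min\{A,\ nI(\hat\mu-\mu)^2\}.$$

Here the supremum is over networks with shapes in $\mathcal S$ and all $\sigma_j\in[1,\kappa]$.

Let $\mathcal S_{\rm all}$ contain all shapes and $\mathcal S_K$ the $K$-regular shapes. Let $\mathcal S(f,\eta)$ contain the 1-regular shapes within total variation distance $\eta$ of a shape $f$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Algorithms and Results

### 3.1 The Fusion Rule

For $n\in\{5,6\}$, define

$$q_{jl}=\frac1{\max_{i\le\nu}(X_{j,i}-X_{l,1})^2},\qquad w_j=\sum_{l=1}^Nq_{jl}\,q_{ll},\qquad \hat\mu=\frac{\sum_jw_jX_{j,n}}{\sum_jw_j}.\tag{1}$$

The quantity $U=\sum_lq_{ll}$ serves as an estimate of $I$. For $n>6$, each agent is treated as $\lfloor n/6\rfloor$ agents with six samples each.

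**Key Design Ideas:** The weights do not involve the last samples, so $\hat\mu$ is unbiased for all shapes. An agent measuring its own spread would spend one sample on locating the center. Rule (1) saves that sample by borrowing centers from other agents, favoring those that look precise. The term $l=j$ covers the case in which one agent holds most of the information.

### 3.2 Results

**Theorem 1.** *There is an absolute constant $N_0$ such that the following hold for every $K\ge1$.*

1. *If $n\ge6$, then $\rho_K(n,N)\le CK^8$ for every $N$.*
2. *If $N\ge N_0$, then $c\log N\le\rho_K(5,N)\le CK^8\log N$.*
3. *If $n\le4$ and $N\ge N_0$, then $\rho_K(n,N)\ge cN^{(5-n)/104}$.*

*Rule (1) attains the upper bounds. The lower bounds hold even for rewards in $[0,1]$.*

**Corollary 1.** *Consider two arms with gap $\Delta$, and let $I$ be the smaller of their two sums of inverse variances. For $K$-regular rewards, six pulls of each arm per agent identify the better arm with probability at least $0.98$ whenever $\Delta\ge CK^4/\sqrt I$. For $N\ge N_0$, every procedure that uses at most four pulls of each arm per agent errs with probability at least $1/3$ on some 1-regular instance with $\Delta\ge cN^{1/208}/\sqrt I$.*

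For large networks the loss can be determined more precisely.

**Theorem 2.** *Let $f$ be the Gaussian or the uniform shape.*

*(a) For every $n$ and $\kappa>1$, $\ \rho_n(\mathcal S_{\rm all},\kappa)=\frac14(\kappa+1/\kappa)^2$. Plain averaging attains this value.*

*(b) Let $\varphi_n(\kappa)$ equal $\kappa^{(5-n)/2}$ for $n\le4$, $\log\kappa$ for $n=5$, and $1$ for $n\ge6$. For all $\kappa\ge2$, $K\ge1$ and $\eta>0$,*

$$c\,\varphi_n(\kappa)\le\rho_n(\mathcal S(f,\eta),\kappa)\le\rho_n(\mathcal S_K,\kappa)\le C_{n,K}\,\varphi_n(\kappa),$$

*where $C_{n,K}$ depends only on $n$ and $K$.*

*(c) For $n\ge6$,*

$$\lim_{\eta\to0}\ \sup_\kappa\ \rho_n(\mathcal S(f,\eta),\kappa)=\begin{cases}\dfrac{n-3}{n-5}&\text{if $f$ is Gaussian},\\[2mm]\dfrac{(n-3)^2}{(n-1)(n-5)}&\text{if $f$ is uniform}.\end{cases}$$

**Remark 1.** Part (a) shows that some shape assumption is needed. Without one, the equal weights to which `Dec_UCB` converges on undirected graphs cannot be improved in this minimax sense. Parts (b) and (c) show that the classical Gaussian factor $n/(n-2)$ is unattainable on any neighborhood of the Gaussian shape, however small.

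The lower bounds in Theorem 2 follow from a bound for individual populations. A *population* consists of weights $\pi_a>0$ summing to one and mean-zero laws $P_a$, for $a=1,\dots,L$. Each $P_a$ has variance $\sigma_a^2\in(0,\infty)$ and a bounded density with respect to $P_1$. Draw a type $a$ from $\pi$, then draw $X_1,\dots,X_\nu$ independently from $P_a$, and set

$$V=\mathbf E[\sigma_a^2\mid X_1,\dots,X_\nu],\qquad J=n\,\mathbf E[1/V],\qquad \bar I=\sum_a\pi_a\sigma_a^{-2}.$$

A network is *$\eta$-close* to the population if each agent's law has a density in $[1-\eta,1+\eta]$ with respect to some $P_a$, called its type, and the type frequencies are within $\eta$ of $\pi$.

**Theorem 3.** *For every population, every $n$ and every $\eta>0$,*

$$\lim_{A\to\infty}\liminf_{N\to\infty}\ \inf_{\hat\mu}\ \sup_{\eta\text{-close networks}}\mathbf E\min\{A,\ NJ(\hat\mu-\mu)^2\}\ \ge\ 1.$$

*If all $P_a$ are symmetric, the left side tends to $1$ as $\eta\to0$.*

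Finally, `Het_UCB` in Appendix A uses rule (1) to form upper confidence bounds.

**Theorem 4.** *Suppose that all rewards are $K$-regular and that the communication graph is strongly connected with diameter at most $d$. Suppose also that message sizes are unrestricted and that the agents know $K$, $d$ and $T$. Under `Het_UCB`, every agent $i$ satisfies*

$$R_i(T)\le C\sum_{k:\Delta_k>0}\Delta_k\big(r_k+d\log(2r_k)\big),\qquad r_k=1+\frac{K^{10}\log(MT)}{\sum_{j=1}^N\min\{1,\Delta_k^2/\sigma_{j,k}^2\}}.$$

**Remark 2.** For fixed $K$ and $\Delta_k\le\min_j\sigma_{j,k}$, arm $k$ contributes a leading term of order $\log(MT)/(\Delta_k\sum_j\sigma_{j,k}^{-2})$. For two arms, the change-of-measure argument of [2] shows that some agent must pay this order as $T\to\infty$, even for Gaussian rewards with known variances. No agent needs a logarithmic number of pulls to learn its own variance: in a large enough network, $r_k=O(1)$.

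## 4 Conclusion

With regular densities, six samples per agent are necessary and sufficient to match known-variance fusion up to a constant factor in all networks.

Three limitations remain. For $n\le4$, the exponent of $\kappa$ is exact, but we do not determine the best exponent of $N$. The lower bounds concern estimation and identification with a fixed number of pulls, and are not regret lower bounds. Finally, `Het_UCB` relays samples and uses a diameter bound, so it is not fully decentralized in the sense of [1].

## A Pseudocode

**Algorithm 1:** `Het_UCB`, run by every agent

**Input:** $K,d,T$, the constant $C_0$ of Lemma 4, and $s=10\lceil30\log(MT)\rceil$

**Initialization:** $Q_k=+\infty$ and $\ell_k=0$ for every arm $k$

**Repeat** the following stage until time $T$:

1. Let $k$ be the smallest maximizer of $Q_k$.
2. Pull arm $k$ exactly $6\cdot2^{\ell_k}$ times, and cut the rewards into records of six. Give each record an independent uniform label in $\{1,\dots,s\}$.
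3. For $d$ further steps, keep pulling arm $k$ and forward all known records of this stage. Records are almost surely distinct, so duplicates can be recognized.
4. For each label, apply (1) to the records with that label, treating each record as an agent. Compute the bound $\hat\mu+C_0K^5/\sqrt U$, taken to be $+\infty$ if there are no such records.
5. Set $Q_k$ to the lower median of these $s$ bounds, and increase $\ell_k$ by one.

## B Analysis and Proofs

Section B.1 collects basic estimates and B.2 analyzes rule (1). Theorem 3 is proved in B.3, and B.4 constructs the hard populations. Theorems 1, 2 and 4 are proved in B.5, B.6 and B.7, respectively.

Throughout, $x_{-i}$ denotes $x$ with coordinate $i$ removed. A function of several variables is called symmetric if it is invariant under their permutations.

### B.1 Basic Estimates

**Lemma 1.** *Let $X_1,\dots,X_m$ be i.i.d. and $K$-regular with variance $\sigma^2$. For $\theta\in\mathbb R$, let $Y=\max_i|X_i-\theta|$. Then*

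$$\mathbf P(Y\le y)\le(2Ky/\sigma)^m,\qquad \mathbf EY^{-q}\le\frac m{m-q}\Big(\frac{2K}\sigma\Big)^q\quad(0<q<m).$$

**Proof:** The first inequality follows from the density bound and independence. Integrating it gives the second. ■

For a law with mean $\mu$ and variance $\sigma^2$, and a symmetric square-integrable function $w=w(X_1,\dots,X_\nu)$, put

$$\alpha=\mathbf Ew,\qquad\beta=\mathbf Ew^2,\qquad\gamma=\sigma^{-2}\,\mathbf E\Big[\big(\mathbf E[(X_1-\mu)w\mid X_2,\dots,X_\nu]\big)^2\Big].$$

We take $\gamma=0$ if $\nu=0$. By the Cauchy–Schwarz inequality, $0\le\gamma\le\beta$.

**Lemma 2.** *The variable $\psi=\sum_{i=1}^n(X_i-\mu)w(X_{-i})$ has mean zero, and $\mathbf E\psi^2=n\sigma^2(\beta+\nu\gamma)$.*

**Proof:** Each term has mean zero and second moment $\sigma^2\beta$. With $X'=(X_3,\dots,X_n)$, the product of the first two terms is

$$[(X_1-\mu)w(X_1,X')]\cdot[(X_2-\mu)w(X_2,X')].$$

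The two factors are i.i.d. given $X'$, so the product has mean $\sigma^2\gamma$. There are $n\nu$ such products. ■

**Lemma 3.** *Let $w>0$ be symmetric, and define*

$$\hat\mu_w=\frac{\sum_{j,i}w(X_{j,-i})X_{j,i}}{\sum_{j,i}w(X_{j,-i})}.$$

*Fix $n$ and $A$. Suppose that $\sup w$, all $\sigma_j$, all $\alpha_j$ and $z/N$ lie in a fixed compact subset of $(0,\infty)$. Then, uniformly as $N\to\infty$,*

$$\mathbf E\min\{A,z(\hat\mu_w-\mu)^2\}\le\frac zn\cdot\frac{\sum_j\sigma_j^2(\beta_j+\nu\gamma_j)}{(\sum_j\alpha_j)^2}+o(1).$$

**Proof:** The numerator of $\hat\mu_w-\mu$ is a sum of independent variables of the form in Lemma 2. By Chebyshev's inequality, the denominator is at least $(1-N^{-1/4})n\sum_j\alpha_j$ outside an event of probability $o(1)$. That event contributes at most $A\cdot o(1)$. ■

### B.2 Accuracy of the Fusion Rule

**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. On every $K$-regular network, with probability at least $0.99$, rule (1) satisfies*

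$$\frac I{C_0}\le U\le C_0K^2I,\qquad(\hat\mu-\mu)^2\le\frac{C_0K^8\ell}I,$$

*where $\ell=1$ for $n=6$ and $\ell=2+\log N$ for $n=5$.*

**Proof:** Write $u_j=q_{jj}$ and $W=\sum_jw_j$. We apply Markov's inequality six times, each time with failure probability $0.001$. We also use

$$\mathbf E[1/q_{jl}]\le\nu(\sigma_j^2+\sigma_l^2).\tag{2}$$

*The size of $U$.* Condition on $X_{j,1}$ and apply Lemma 1 with $m=\nu-1\ge3$. This gives

$$\mathbf Eu_j\le3(2K/\sigma_j)^2,\qquad\mathbf Eu_j^{4/3}\le9(2K/\sigma_j)^{8/3}.\tag{3}$$

Hence $U\le CK^2I$. By Cauchy–Schwarz, $I^2\le U\sum_j\sigma_j^{-4}/u_j$. So (2) gives $\mathbf E[1/U]\le2\nu/I$, and hence $U\ge cI$.

*The size of $W$.* Give each pair $(j,l)$ with $\sigma_l\le\sigma_j$ the weight $\omega_{jl}=\sigma_j^{-2}\sigma_l^{-2}/Z$, where the normalizing constant satisfies $Z\ge I^2/2$. By convexity of $y\mapsto y^{-1/2}$,

$$(W/Z)^{-1/2}\le\sum\omega_{jl}\,(\sigma_j^2q_{jl})^{-1/2}(\sigma_l^2q_{ll})^{-1/2}.$$

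By (2) and Cauchy–Schwarz, the right side has mean at most $2\nu$. Hence $W\ge cI^2$.

*Diagonal terms.* By subadditivity of $y\mapsto y^{1/3}$ and (3),

$$\mathbf E\Big(\sum_j\sigma_j^2u_j^4\Big)^{1/3}\le\sum_j\sigma_j^{2/3}\,\mathbf Eu_j^{4/3}\le9(2K)^{8/3}I.$$

Hence $\sum_j\sigma_j^2u_j^4\le CK^8I^3$.

*Off-diagonal terms.* Let $v_j=\sum_{l\ne j}q_{jl}u_l/\sum_{l\ne j}u_l$, with $v_j=0$ if $N=1$. Given the other agents' samples, $v_j$ is a fixed convex combination of variables $Y^{-2}$ from Lemma 1 with $m=\nu$. For $p\in[1/2,1]$ with $4p<\nu$, subadditivity and the inequalities of Jensen and Hölder give

$$\mathbf E\Big(\sum_j\sigma_j^2v_j^2\Big)^p\le\frac{\nu(2K)^{4p}}{\nu-4p}\sum_j\sigma_j^{-2p}\le\frac{\nu N^{1-p}}{\nu-4p}\,(16K^4I)^p.$$

For $\nu=5$, take $p=1$. For $\nu=4$, take $p=1-1/\ell$; the prefactor is then at most $e\ell$, and $\ell^{1/p}\le2\ell$. In both cases we obtain $\sum_j\sigma_j^2v_j^2\le CK^4\ell I$.

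Since $w_j\le u_j^2+Uv_j$, the variance of $\hat\mu$ given the first $\nu$ samples of all agents is

$$\frac{\sum_j\sigma_j^2w_j^2}{W^2}\le\frac{CK^8\ell}I.$$

Its conditional mean is $\mu$, so a last application of Markov's inequality finishes the proof. ■

### B.3 The Information Bound

The idea is to shift every agent's mean and conceal most of the shift by changing the mix of slightly perturbed copies of $P_1$.

Fix a population and $\eta\in(0,1)$. For a law $P$ and a signed measure $\tau$, write

$$\partial(P;\tau)=\frac d{dt}(P+t\tau)^{\otimes n}\Big|_{t=0}.$$

Choose $\tau_a=g_aP_a$ with $g_a$ bounded, $\int d\tau_a=0$ and $\int x\,d\tau_a=1$. A centered and rescaled sign function is one such $g_a$. Put

$$F=\sum_a\pi_aP_a^{\otimes n},\qquad\dot F=\sum_a\pi_a\,\partial(P_a;\tau_a),\qquad\|S\|^2=\int\Big(\frac{dS}{dF}\Big)^2dF.$$

A *helper* is a mean-zero law whose density with respect to $P_1$ lies in $[1-\eta/2,1+\eta/2]$.

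**Lemma 5.** *For every $\delta>0$ there are helpers $H_1,\dots,H_\Lambda$ and real numbers $c_l$ summing to zero such that*

$$\Big\|\dot F+\sum_lc_lH_l^{\otimes n}\Big\|^2\le J+\delta.$$

**Proof:** Combinations of this kind form a linear space of permutation-invariant measures. By orthogonal projection, the distance from $\dot F$ to this space equals $\int\psi\,d\dot F$ for some symmetric $\psi$ with $\int\psi^2dF\le1$ that annihilates the space. Thus $\int\psi\,dH^{\otimes n}$ has the same value $c_0$ for every helper $H$. Let $\psi_0=\psi-c_0$.

The measures $F$ and $P_1^{\otimes n}$ are bounded by multiples of each other, so they have the same $L^2$ space.

Let $h$ be bounded with $\int xh\,dP_1=0$. For small $|t|$, the measure $(1+th)P_1$ is a positive multiple of a helper. The polynomial $t\mapsto\int\psi_0\,d((1+th)P_1)^{\otimes n}$ therefore vanishes identically. Its top coefficient gives

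$$\int\psi_0\,h^{\otimes n}\,dP_1^{\otimes n}=0.$$

Such functions $h$ are dense in the orthogonal complement $x^\perp$ of the function $x$ in $L^2(P_1)$. By polarization, $\psi_0$ is orthogonal to $(x^\perp)^{\otimes n}$.

Let $\Pi_i$ be the projection onto the span of $x_i$ in the $i$-th tensor factor. We have shown that $\prod_i(1-\Pi_i)\psi_0=0$. Telescoping this product writes $\psi_0$ as a sum of $n$ terms, the $i$-th of which lies in the range of $\Pi_i$. Averaging over permutations yields

$$\psi_0(x)=\sum_{i=1}^nx_i\,w(x_{-i})$$

for a symmetric square-integrable $w$.

In particular $\int\psi_0\,dF=0$. By Lemma 2,

$$1\ge\int\psi_0^2\,dF\ge n\,\mathbf E[\sigma_a^2w^2]=n\,\mathbf E[Vw^2].$$

When $x_iw(x_{-i})$ is integrated against $\partial(P_a;\tau_a)$, only the term with $\tau_a$ in position $i$ survives. Hence $\int\psi\,d\dot F=n\,\mathbf Ew$. Cauchy–Schwarz now gives

$$(n\,\mathbf Ew)^2\le n\,\mathbf E[Vw^2]\cdot n\,\mathbf E[1/V]\le J.\qquad■$$

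Given helpers and coefficients, fix $\varepsilon\in(0,1)$. For small $|\theta|$, let each agent independently receive the law

$$\begin{cases}P_a+\theta\tau_a&\text{with probability }(1-\varepsilon)\pi_a,\\ H_l+\theta\tau_1&\text{with probability }\varepsilon/\Lambda+(1-\varepsilon)\theta c_l.\end{cases}\tag{4}$$

Every one of these laws has mean exactly $\theta$. The agents' sample vectors are i.i.d. from a mixture $F_\theta$. We have $F_0\ge(1-\varepsilon)F$ and

$$\frac{dF_\theta}{d\theta}\Big|_{0}=(1-\varepsilon)\Big(\dot F+\sum_lc_lH_l^{\otimes n}\Big)+\frac\varepsilon\Lambda\sum_l\partial(H_l;\tau_1).\tag{5}$$

**Proof of Theorem 3:** Take the helpers from Lemma 5. The density $dF_\theta/dF_0$ is a polynomial in $\theta$ with bounded coefficients, so the family is differentiable in quadratic mean at $0$. By (5), its Fisher information $J'$ is at most $J+2\delta$ for small $\varepsilon$. It is positive because the mean has derivative 1.

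We use the local asymptotic minimax theorem [19, Theorem 8.11]. For such a family and any sequence of estimators, it gives

$$\sup_{\mathcal H\text{ finite}}\liminf_{N\to\infty}\max_{h\in\mathcal H}\mathbf E_{h/\sqrt N}\min\{A,NJ(\hat\mu-h/\sqrt N)^2\}\ge\mathbf E\min\{A,JZ^2/J'\},$$

where $Z$ is standard normal.

Count helpers as type 1 and take $\varepsilon<\eta/2$. At $\theta=h/\sqrt N$, the network drawn by (4) is $\eta$-close with probability tending to 1. Each risk on the left is therefore at most the worst-case risk over $\eta$-close networks, plus $o(1)$. Letting $A\to\infty$ and $\delta\to0$ proves the lower bound.

For symmetric types, apply Lemma 3 with $w=1/V$ and $z=NJ$. This $w$ is even in each variable, so $\gamma=0$ under every $P_a$. As $\eta\to0$, the $\gamma_j$ tend to zero uniformly, and both $N^{-1}\sum_j\sigma_j^2\beta_j$ and $N^{-1}\sum_j\alpha_j$ tend to $\mathbf E[1/V]$. The bound in Lemma 3 thus tends to 1. ■

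### B.4 Hard Populations

Let $f$ be Gaussian or uniform. Let $P_a$ be $f$ rescaled to standard deviation $\sigma_a$, where $\sigma_1>\dots>\sigma_L$, and let $p_a$ be the density of $P_a^{\otimes\nu}$. Since $f$ is symmetric and unimodal,

$$p_a\le(\sigma_b/\sigma_a)^\nu\,p_b\qquad(b\le a).\tag{6}$$

Choose numbers $\lambda_{ab}\ge0$ for $b\le a$, with $\sum_b\lambda_{ab}=1$, and put $m_b=\sum_{a\ge b}\pi_a\lambda_{ab}p_a$. By Cauchy–Schwarz,

$$\frac1{\sigma_1^2}\le\mathbf E[1/V]=\int\frac{(\sum_bm_b)^2}{\sum_b\pi_b\sigma_b^2p_b}\le B,\qquad\text{where}\quad B=\sum_b\frac1{\pi_b\sigma_b^2}\int\frac{m_b^2}{p_b}.\tag{7}$$

**Lemma 6.** *The scales, weights and numbers $\lambda_{ab}$ can be chosen as follows.*

*(i) For $n\le4$ and any $\kappa>1$: $\ L=2$, $\sigma_1/\sigma_2=\kappa$ and $\bar I/B\ge\kappa^{(5-n)/2}/5$.*

*(ii) For $n=5$ and any $L$: $\ \sigma_1/\sigma_L=2^{L-1}$ and $\bar I/B\ge L/14$.*

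**Proof:** (i) Take $\pi_2=\kappa^{-\nu/2}/2$ and $\lambda_{11}=\lambda_{21}=1$. By (6),

$$\int m_1^2/p_1\le1+\pi_2^2\kappa^\nu=5/4.$$

Since $\pi_1\ge1/2$, we get $B\le5/(2\sigma_1^2)$. On the other hand, $\bar I\ge\kappa^{2-\nu/2}/(2\sigma_1^2)$.

(ii) The ratio $\bar I/B$ does not change when $\pi$ is multiplied by a constant, so we need not normalize $\pi$. Take

$$\sigma_a=2^{-a},\qquad\pi_a=a4^{-a},\qquad\lambda_{ab}=\frac{2b}{a(a+1)}.$$

By (6), $\int p_ap_{a'}/p_b\le16^{\min(a,a')-b}$ for $a,a'\ge b$. Therefore

$$\int\frac{m_b^2}{p_b}\le\frac{4b^2}{16^b}\sum_{a,a'\ge b}\frac{4^{-|a-a'|}}{(a+1)(a'+1)}\le\frac{4b^2}{16^b}\cdot\frac53\sum_{a\ge b}\frac1{(a+1)^2}\le\frac{20}3\cdot\frac b{16^b}.$$

Since $\pi_b\sigma_b^2=b16^{-b}$, it follows that $B\le20L/3$. Finally, $\bar I=L(L+1)/2$. ■

### B.5 Finite Networks

To obtain lower bounds at a given $N$, we replace Lemma 5 with an explicit choice of helpers.

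**Proof of Theorem 1:** The upper bounds follow from Lemma 4, since $\lfloor n/6\rfloor\ge n/12$ for $n\ge6$.

For the lower bounds, let $n\le5$, let $N$ be large, and set $\kappa=N^{1/52}$. Take the uniform population of Lemma 6, scaled so that $\sigma_1=1$, with $L=\lfloor\log_2\kappa\rfloor+1$ when $n=5$. Then all $\sigma_a\ge1/\kappa$, and $B\ge1$. Put

$$\tau_a=xP_a/\sigma_a^2,\qquad\zeta_a=\sum_b\lambda_{ab}\tau_b.$$

*Step 1: helpers.* Let $h=1/(100n\kappa^2)$. For $y,z\in\{0,h,\dots,nh\}$, define

$$H_{a,y,z}=P_1+y(P_a-P_1)+z(\zeta_a-\tau_a).$$

Each of these measures has mass one and mean zero. With respect to $P_1$, the densities of $P_a$ and $\tau_b$ are bounded in absolute value by $\kappa$ and $\sqrt3\kappa^2$. Hence $dH_{a,y,z}/dP_1\in[0.95,1.05]$. There are $\Lambda=L(n+1)^2\le C\kappa$ helpers.

The map $(y,z)\mapsto H_{a,y,z}^{\otimes n}$ extends to a polynomial of degree at most $n$ in each variable. Its $z$-derivative at $(1,0)$ is $\partial(P_a;\zeta_a-\tau_a)$. Lagrange interpolation expresses this derivative as a combination of the grid values, with coefficients of size at most $Ch^{-n-1}\le C\kappa^{12}$. Comparing total masses shows that the coefficients sum to zero.

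Multiplying by $\pi_a$ and summing over $a$ gives coefficients $|c_l|\le C\kappa^{12}$ with

$$\dot F+\sum_lc_lH_l^{\otimes n}=\sum_a\pi_a\,\partial(P_a;\zeta_a).$$

The right side is a sum of $n$ coordinate permutations of $\sum_bm_b\otimes\tau_b$. Cauchy–Schwarz, as in (7), gives $\|\sum_bm_b\otimes\tau_b\|^2\le B$. The right side therefore has norm at most $n\sqrt B$.

*Step 2: indistinguishability.* Use (4) with $\varepsilon=1/2$ and $\theta^2=c_1/(NB)$, where $c_1$ is a small absolute constant. Then $\theta\kappa^{13}\le N^{-1/4}$, so (4) is well defined for large $N$.

Each summand of $F_\theta$ is its value at $\theta=0$ multiplied by at most $n+1$ factors of the form $1+\theta g$, with $|g|\le C\kappa^{13}$. The terms of order two and higher in $\theta$ are thus bounded in absolute value by $C\theta^2\kappa^{26}F_0$. The last term of (5) is bounded in absolute value by $CF_0$. Hence

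$$N\chi^2(F_\theta\,\|\,F_0)\le CN(\theta^2B+\theta^4\kappa^{52})\le C(c_1+c_1^2).$$

For small $c_1$, the laws $F_0^{\otimes N}$ and $F_\theta^{\otimes N}$ are therefore within total variation distance $1/4$.

*Step 3: conclusion.* Every law in (4) has a density in $[0.9,1.1]$ with respect to its uniform type. It is therefore 1-regular, with variance at most $1.1\sigma_a^2$. Since $1\le\sigma_a^{-2}\le\kappa^2=o(N)$, Chebyshev's inequality gives $I\ge N\bar I/4$ with probability $1-o(1)$ under both hypotheses.

Suppose that an estimator meets the definition of $\rho_K(n,N)$ with the value $\rho$. Under either hypothesis, it is within $2\sqrt{\rho/(N\bar I)}$ of the true mean with probability at least $0.98$. By Step 2, the two target intervals must intersect, so $\theta\le4\sqrt{\rho/(N\bar I)}$. Thus $\rho\ge c\bar I/B$, and Lemma 6 gives both lower bounds.

All rewards lie in $[-\sqrt3,\sqrt3]$. An affine map moves them into $[0,1]$ without changing regularity or $I(\hat\mu-\mu)^2$. ■

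**Proof of Corollary 1:** For the first claim, apply Lemma 4 to each arm.

For the second, generate one arm by the construction above with $n=4$, so that its mean is $0$ or $\theta$. Under both hypotheses, give the other arm the same uniform law, with mean $\theta/2$ and variance smaller than all those of the first arm. The gap is $\theta/2$, and the better arm differs between the hypotheses.

By Step 2, any procedure errs with probability at least $3/8$ under one hypothesis. It therefore errs with probability at least $1/3$ on some network with $I\ge N\bar I/4$. On that network, $\Delta\sqrt I\ge c\sqrt{\bar I/B}\ge cN^{1/208}$. ■

### B.6 Large Networks

Consider a population with all $\sigma_a\in(1,\kappa)$, and suppose that all sufficiently close networks have shapes in $\mathcal S$. On such networks, $I/N$ is arbitrarily close to $\bar I$. Theorem 3 then gives

$$\rho_n(\mathcal S,\kappa)\ge\frac{\bar I}{\mathbf E[1/V]}.\tag{8}$$

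This applies to $\mathcal S(f,\eta)$ whenever the types are rescaled copies of $f$. Indeed, both choices of $f$ are bounded by $0.4$, and translation and dilation are continuous in $L^1$.

**Proof of Theorem 2(a):** Plain averaging has loss $N^{-2}\sum_j\sigma_j^2\sum_j\sigma_j^{-2}$. Since $\sigma^2+\kappa^2/\sigma^2\le1+\kappa^2$ on $[1,\kappa]$, the arithmetic–geometric mean inequality bounds this by $\frac14(\kappa+1/\kappa)^2$.

For the lower bound, take $1<\sigma_2<\sigma_1<\kappa$ and $\pi_1=\pi_2=1/2$. Let $P_2$ be uniform on $\{\pm\sigma_2\}$. Form $P_1$ by moving a fraction $p$ of this mass to two symmetric points, placed so that the variance becomes $\sigma_1^2$.

As $p\to0$, $V$ tends in probability to $(\sigma_1^2+\sigma_2^2)/2$, while $1/V\le1$ throughout. So (8) gives the lower bound $\frac14(\sigma_1/\sigma_2+\sigma_2/\sigma_1)^2$. Now let $\sigma_1/\sigma_2\to\kappa$. ■

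The remaining upper bounds use a positive, symmetric, bounded and uniformly continuous function $w$ of the centered samples. To center them, set aside $\lceil\sqrt N\rceil$ agents and subtract the average of their samples.

These agents carry a vanishing fraction of $I$, and their average tends to $\mu$ in probability, uniformly over the networks considered. Conditioning on that average and applying Lemma 3 bounds $\rho_n$ by the supremum over networks of

$$\frac{I\sum_j\sigma_j^2(\beta_j+\nu\gamma_j)}{(\sum_j\alpha_j)^2}.\tag{9}$$

By uniform continuity, the moments in (9) may be computed with exact centering at $\mu$.

**Proof of Theorem 2(b):** The lower bounds follow from (7), (8) and Lemma 6. For $n\le4$, let the ratio of the two scales increase to $\kappa$. For $n=5$, take $L=\lceil\log_2\kappa\rceil$. For $n\ge6$, use a single type in (8).

For the upper bounds, the case $n=1$ follows from (a). Let $n\ge2$, and let $\lesssim$ hide factors depending only on $n$ and $K$. Let $r$ be $\max_{i\le\nu}|X_i-\mu|$ clipped to $[1,\kappa]$.

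For agent $j$, Lemma 1 gives $\mathbf P(r\le t)\le(2Kt/\sigma_j)^\nu$ for all $t\ge1$. Together with Chebyshev's inequality, it also gives $\sigma_j/(8K)\le r\le2\sqrt\nu\,\sigma_j$ with probability at least $1/2$.

For $\nu\le3$, put $g=(4-\nu)/2$ and $w=r^{-2}+\kappa^{-g}r^{2-\nu}$. Summing over dyadic $t\in[1,\kappa]$,

$$\beta_j\lesssim\sigma_j^{-\nu}\sum_t\big(t^{\nu-4}+\kappa^{-2g}t^{4-\nu}\big)\lesssim\sigma_j^{-\nu},\qquad\alpha_j\gtrsim\sigma_j^{-2}+\kappa^{-g}\sigma_j^{2-\nu}.$$

Write $S=\sum_j\sigma_j^{2-\nu}$. Up to the hidden factors, (9) is at most

$$\frac{IS}{(I+\kappa^{-g}S)^2}\le\kappa^g=\kappa^{(5-n)/2}.$$

For $\nu\ge4$, take $w=r^{-2}$, so that $\alpha_j\gtrsim\sigma_j^{-2}$. If $\nu=4$, the same dyadic sum gives $\beta_j\lesssim\sigma_j^{-4}\log\kappa$. If $\nu\ge5$, Lemma 1 gives $\beta_j\lesssim\sigma_j^{-4}$. Substitution into (9) finishes the proof. ■

**Proof of Theorem 2(c):** Use the Euclidean norm on $\mathbb R^\nu$ if $f$ is Gaussian, and the maximum norm if $f$ is uniform. In both cases $Z\sim f^{\otimes\nu}$ has a density of the form $\phi(\|z\|)$. Put $e_q=\mathbf E\|Z\|^{-q}$. Direct integration gives

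$$\frac{e_4}{e_2^2}=\frac{\nu-2}{\nu-4}\quad\text{(Gaussian)},\qquad\frac{e_4}{e_2^2}=\frac{(\nu-2)^2}{\nu(\nu-4)}\quad\text{(uniform)}.$$

These are the two claimed values.

*Upper bound.* Take $w(x)=(\|x\|^2+\eta^2)^{-1}$. Since $\nu\ge5$, Lemma 1 with $q=9/2$ gives uniform integrability of $\|Z\|^{-4}$ over all 1-regular shapes. Hence $\sigma_j^2\alpha_j\to e_2$ and $\sigma_j^4\beta_j\to e_4$ as $\eta\to0$, uniformly over $\mathcal S(f,\eta)$ and $\sigma_j\ge1$.

For fixed $z_{-1}$, the function $z_1/(\|z\|^2+\eta^2/\sigma_j^2)$ is odd in $z_1$ and bounded in absolute value by $1/\|z_{-1}\|$. Its mean is therefore zero under $f$, and at most $2\eta/\|z_{-1}\|$ in absolute value under agent $j$'s shape. Lemma 1 gives $\sigma_j^4\gamma_j\le C\eta^2$. Thus (9) tends to $e_4/e_2^2$, uniformly in $\kappa$.

*Lower bound.* Let $p_\sigma$ be the density of $\sigma Z$. Choose the scale $\sigma$ with density proportional to $\sigma$ on $(1,\kappa)$.

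Inequality (8) extends to this continuous population. To see this, approximate the scale distribution weakly by finitely supported ones. The integrand for $\mathbf E[1/V]$ in (7) then converges almost everywhere, and by (6) it is dominated by $\kappa^\nu p_\kappa$.

Write $G_q(x)=\int_1^\kappa\sigma^{q-1}p_\sigma(x)\,d\sigma$. Then

$$\frac{\mathbf E[1/V]}{\bar I}=\int\frac{G_2^2}{G_0G_4}\cdot\frac{G_0}{\log\kappa}\,dx.$$

The first factor is at most 1 by Cauchy–Schwarz. The second is the density of $\sigma Z$ when $\log\sigma$ is uniform on $(0,\log\kappa)$. Under this density, $\|x\|\to\infty$ and $\|x\|/\kappa\to0$ in probability as $\kappa\to\infty$. Moreover,

$$G_q(x)=\|x\|^{q-\nu}\int_{\|x\|/\kappa}^{\|x\|}r^{\nu-q-1}\phi(r)\,dr.$$

The same integral over $(0,\infty)$ equals $e_q$ times a constant independent of $q$. Hence $G_2^2/(G_0G_4)\to e_2^2/e_4$ in probability. Bounded convergence and (8) complete the proof. ■

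### B.7 Regret of `Het_UCB`

**Proof of Theorem 4:** After $d$ forwarding steps, all agents hold the same records. They therefore keep the same indices and choose the same arms.

Consider a completed stage on arm $k$, with $2^{\ell_k}$ records per agent. Condition on the past and on the labels. The $s$ groups of records are then independent.

Call a group *good* if it is empty or the event of Lemma 4 holds for it. Let $I'$ be the sum of the inverse variances of its records. The bound computed by a good group lies in

$$\big[\mu_k,\ \mu_k+2C_0^{3/2}K^5/\sqrt{I'}\big].$$

By Hoeffding's inequality, at least $9s/10$ groups are good except with probability $e^{-s/100}$. In that case $Q_k\ge\mu_k$.

Now suppose that $\Delta_k>0$, and put $\Gamma=5C_0^3K^{10}$. Give each record of agent $j$ the mass

$$y_j=\min\{1,\Delta_k^2/(\Gamma\sigma_{j,k}^2)\}.$$

A group of mass at least 1 has $I'\ge\Gamma/\Delta_k^2$. If it is also good, its bound is strictly below $\mu_k+\Delta_k$.

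Assume that

$$2^{\ell_k}\sum_jy_j\ge100s.\tag{10}$$

Over the random labels, the mass received by any fixed set of $s/10$ groups is a sum of independent $[0,1]$ variables with mean at least $10s$. By the Chernoff bound, it is below $s/10$ with probability at most $e^{-5s/4}$. A union bound over at most $2^s$ sets shows that fewer than $s/10$ groups have mass below 1, except with probability $e^{-s/2}$. Outside the two exceptional events, (10) thus implies $Q_k<\mu_k+\Delta_k$.

There are at most $T$ stages, so all these conclusions hold together with probability at least $1-1/T$. On that event, an optimal arm's index never falls below its mean. Hence arm $k$ is never chosen again after a stage satisfying (10).

Condition (10) holds once $2^{\ell_k}\ge Cr_k$. Arm $k$ therefore has at most $C\log(2r_k)$ stages, of total length at most $C(r_k+d\log(2r_k))$. The exceptional event adds at most $\max_k\Delta_k$ to the regret. Multiplying the lengths by $\Delta_k$ and summing over the arms gives the theorem. ■
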